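\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\K}{\mathbb K}
\newcommand{\Or}{\mathrm O}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Un}{\mathrm U}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sp}{\mathrm{Sp}}

\title{\bfseries When are scalars universal?\\ The symmetries for which pairs of inputs suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An $\Or(d)$-invariant function of $n$ vectors depends only on scalars that involve two vectors at a time, and many equivariant models are built on this fact.
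We ask which other compact groups have this property, when the scalars of a pair may be any invariants, however nonlinear.
Among irreducible groups with nonabelian identity component, and among all irreducible groups in odd dimension, only these do: the full orthogonal, unitary and quaternionic unitary groups, and the subgroups of $\Or(2)$, $\Un(2)$ and $\Sp(2)$.
We also give the complete list for connected groups acting on arbitrary inputs, and the complete list for all compact groups when translations are included.
For connected simple groups there is a gap: apart from $\Sp(r)$ acting on vectors, a group of rank $r$ needs scalars that involve at least $r/2-1$ inputs at once.
\end{abstract}

\section{Introduction}

A simple way to make a model respect a symmetry is to give it only invariant features.
Villar, Hogg, Storey-Fisher, Yao and Blum-Smith \cite{villar} showed how far this goes for the groups of classical physics.
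For $\Or(d)$, the inner products $\langle v_i,v_j\rangle$ carry all the invariant information in $v_1,\dots,v_n$, and equivariant maps can be assembled from them.
Every compact group has invariants that carry all the information.
What makes the inner products so convenient is that each involves only \emph{two} inputs, so that they fit on the edges of a graph.

The same paper shows that $\SO(d)$ requires determinants as well, and it cautions that many groups, discrete ones in particular, have no comparably simple description.
It does not ask which groups do.
That is our question: \emph{for which symmetries are the scalars of pairs universal?}

\begin{definition}
Let $G$ be a closed subgroup of $\Or(d)$, acting on $V=\R^d$.
Tuples $(v_1,\dots,v_n)$ and $(w_1,\dots,w_n)$ are \emph{congruent} if some $g\in G$ has $gv_i=w_i$ for all $i$.
The \emph{body order} $b(G)$ is the least $b$ such that, for every $n$, two $n$-tuples are congruent whenever their subtuples on each set of at most $b$ indices are congruent.
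We call $G$ \emph{pairwise} if $b(G)\le 2$.
\end{definition}

The definition allows arbitrary invariants of a pair and arbitrary functions of them.
It is therefore weaker than asking that pairs generate the ring of polynomial invariants.
For example, the rotation group of order three acting on $\C$ is pairwise, although its invariant $\operatorname{Re}(z_1z_2z_3)$ is not a polynomial in invariants of pairs.
One might hope that learned, nonlinear edge features would make many groups pairwise in this way.
We show that they rarely do.

\paragraph{Our contributions:}
Suppose that $G$ is irreducible, and that $d$ is odd or the identity component of $G$ is nonabelian.
We prove that $G$ is pairwise if and only if it is one of the groups in the first two rows of Table~\ref{tab} (Theorem~\ref{thm.irr}).
This is a converse to the First Fundamental Theorem of invariant theory \cite{weyl}.
We also classify the connected pairwise groups with no irreducibility assumption (Theorem~\ref{thm.conn}).
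For position vectors, where translations act too, we classify all closed groups, finite or not (Theorem~\ref{thm.eucl}).
Finally, we show that the body order of a connected simple group grows at least linearly with its rank, with one exception (Theorem~\ref{thm.gap}).

\begin{table}[t]
\centering
\begin{tabular}{rl}
\hline\\[-2ex]
Irreducible, classical & $\Or(m)$ on $\R^m$; \ $\Un(m)$ on $\C^m$; \ $\Sp(m)$ on $\HH^m$\\[0.5ex]
Irreducible, small & subgroups of these with $m\le2$\\[0.5ex]
Connected & products of: $\Un(m)$ or $\Sp(m)$ on copies of $\C^m$ or $\HH^m$;\\
 & $\Un(1)$ with any charges; \ $\SU(2)$ with spins $1/2$ and $3/2$\\[0.5ex]
With translations & products of: $\Or(m)$ or $\{\pm1\}$ on $\R^m$\\[0.5ex]
\hline
\end{tabular}
\caption{\textbf{The groups for which pairs suffice}, under the hypotheses of Theorems~\ref{thm.irr}--\ref{thm.eucl}. Products act on direct sums, and trivial summands are omitted.}
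\label{tab}
\end{table}

Section~\ref{sec.related} reviews earlier work.
Section~\ref{sec.main} states the classifications, and Section~\ref{sec.examples} applies them to tensor inputs and discrete symmetries.
Section~\ref{sec.howmany} treats higher body order, and Section~\ref{sec.lim} describes the cases that remain unclassified.
The longer proofs are in the appendices.

\section{Related work}\label{sec.related}

\paragraph{Models built from invariants:}
The method of \cite{villar} has been extended to other groups and to tensor inputs \cite{blumsmith,gregory}.
Other work bounds the number \cite{dym} or the degree \cite{hordan} of the invariants needed to separate orbits.
These papers start from a group and construct features.
We fix the form of the features and determine the groups.

\paragraph{Separating invariants in few variables:}
Domokos \cite{domokos} and Domokos and Szab\'o \cite{ds} bound from above the number of vector variables on which separating invariants must depend, by means of a Helly property for cosets; see also \cite{dkw}.
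Our gluing lemma is a form of that Helly property.
Their bounds do not identify the actions for which two variables suffice.

\paragraph{Binary permutation groups:}
In permutation group theory, body order is called \emph{relational complexity} and pairwise actions are called \emph{binary}.
Cherlin conjectured a list of the finite primitive binary groups.
He settled the affine case \cite{cherlin}, Wiscons reduced the rest to almost simple groups \cite{wiscons}, and Gill, Liebeck and Spiga completed the proof using the classification of finite simple groups \cite{gls}.
This is the closest earlier work, and our theorems are counterparts of it for compact linear groups.
We know of no earlier classification in this setting.

We borrow two ideas from that literature.
One is to test an action on three group elements with product $1$, or on commuting elements of prime order (compare \cite{gls,ggl}).
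The other is the parallelogram argument that opens Appendix~\ref{app.eucl}, which comes from Cherlin's affine case.

\section{Pairwise groups}\label{sec.main}

Throughout, $G^0$ is the identity component of $G$ and $\mathfrak g$ is its Lie algebra.
For a subspace $X\subset V$, we write $r_X$ for the map that is $-1$ on $X$ and $1$ on $X^\perp$.
We use the standard structure theory of compact Lie groups freely \cite{btd}.

\paragraph{Universality:}
We first connect the definition to approximation.

\begin{lemma}
If $G$ is pairwise, every continuous invariant function on $V^n$ is a limit, uniformly on compact sets, of polynomials in the polynomial invariants of the pairs $(v_i,v_j)$.
If $G$ is not pairwise, there are two inputs and an invariant polynomial $f$ such that every function of invariants of pairs differs from $f$ by at least $1$ at one of the two inputs.
\end{lemma}

\begin{proof}
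Invariant polynomials separate the orbits of a compact group.
In the first case the invariants of pairs therefore separate orbits in $V^n$, and the Stone--Weierstrass theorem applies.
In the second, take tuples that are pairwise congruent but not congruent, and an $f$ with values $1$ and $-1$ on them.
\end{proof}

\paragraph{Gluing:}
The image of a pairwise group on an invariant subspace is again pairwise.
Our main tool is that a pairwise group must contain every map that can be pieced together from its elements.

\begin{lemma}\label{lem.glue}
Let $G$ be pairwise, and let $\phi_i:U_i\to V$ be linear maps defined on finitely many subspaces of $V$.
If for all $i,j$ some element of $G$ extends both $\phi_i$ and $\phi_j$, then some element of $G$ extends them all.
\end{lemma}

\begin{proof}
Apply the definition to a list of bases of the $U_i$ and to its image.
\end{proof}

\begin{lemma}\label{lem.tools}
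Let $G$ be pairwise.
\begin{enumerate}
\item[(a)] Suppose $g_1g_2g_3=1$ in $G$, and let $F_i$ be the fixed space of $g_i$. Then $g_3=ab$, where $a\in G$ fixes $F_2+F_3$ pointwise and $b\in G$ fixes $F_1+F_3$ pointwise.
\item[(b)] If $X$ is a joint eigenspace, with nontrivial character, of a group generated by commuting involutions of $G$, then $r_X\in G$.
\item[(c)] Suppose $Z\in\mathfrak g$ and $Z^3=-Z$, so that $Z$ makes $ZV$ a complex vector space. Let $B\subset G$ be a finite abelian $p$-group commuting with $Z$, and let $X$ be a joint eigenspace of $B$ in $ZV$. Then $G$ contains the map $y_X$ that is $e^{2\pi Z/p}$ on $X$ and $1$ on $X^\perp$.
\item[(d)] Let $T$ be a maximal torus. Call a line spanned by a nonzero weight a \emph{weight line}, and let $V_\Lambda$ be the sum of the real weight spaces for the nonzero weights on the line $\Lambda$. For $t\in T$, the map that is $t$ on $V_\Lambda$ and $1$ on $V_\Lambda^\perp$ lies in $T$. The weight lines are linearly independent.
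\end{enumerate}
\end{lemma}

\begin{proof}
(a) Prescribe the identity on $F_1$ and $F_3$, and prescribe $g_1$ on $F_2$, where it agrees with $g_3^{-1}$.
The three pairs of conditions are met by $1$, $g_1$ and $g_3^{-1}$.
Lemma~\ref{lem.glue} gives $c\in G$ meeting all three.
Take $a=g_3c$ and $b=c^{-1}$.

(b) Let $\chi$ be the character of $X$ and $\chi'$ any other character.
Some element has $\chi=-1$ and $\chi'=1$.
Glue over the joint eigenspaces.

(c) Glue over $\ker Z$ and the joint eigenspaces in $ZV$.
The element $e^{2\pi Z/p}$ serves for the pair $X,\ker Z$.
If $X$ and $X'$ have characters $\chi\ne\chi'$, then $\chi/\chi'$ takes the value $e^{2\pi i/p}$ at some $x\in B$, and $xe^{\theta Z}$ serves for a suitable $\theta$.
The identity serves for all other pairs.

(d) For a weight line $\Lambda'\ne\Lambda$, some element of $T$ agrees with $t$ on $V_\Lambda$ and is trivial on $V_{\Lambda'}$.
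So the stated maps lie in $G$, by gluing.
They generate a torus that contains $T$ and has one dimension for each weight line.
By maximality it equals $T$.
The weight lines span the dual of $\operatorname{Lie}T$, so they are independent.
\end{proof}

Part (d) determines the identity component almost completely.
The following is proved in Appendix~\ref{app.id}.

\begin{proposition}\label{prop.id}
Let $G$ be pairwise, and let $V_0$ be the fixed space of $G^0$.
There is an orthogonal decomposition $V=V_0\oplus V_1\oplus\dots\oplus V_k$ such that $G$ permutes the \emph{blocks} $V_1,\dots,V_k$, and $G^0=G_1\times\dots\times G_k$ with $G_i\subset\Or(V_i)$.
Each $G_i$ either has rank one, or is $\SO(\nu)$, $\Un(\nu)$ or $\Sp(\nu)$ acting on copies of its standard representation.
\end{proposition}

\paragraph{Irreducible groups:}
If $G$ is irreducible, the linear maps that commute with it form a division algebra $\K\in\{\R,\C,\HH\}$.
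Then $V\cong\K^m$, and $G$ lies in the corresponding group $\Or(m)$, $\Un(m)$ or $\Sp(m)$, which we denote by $\Un(m,\K)$.

\begin{theorem}\label{thm.irr}
Let $G\subset\Or(d)$ be closed and irreducible, and suppose that $G^0$ is nonabelian or $d$ is odd.
Then $G$ is pairwise if and only if $m\le2$ or $G=\Un(m,\K)$.
\end{theorem}

\begin{proof}[Proof of sufficiency]
Pairwise congruent tuples have the same $\K$-valued Gram matrix, so some $Q\in\Un(m,\K)$ carries one to the other.
This settles the case $G=\Un(m,\K)$.
If $m\le2$, at most two of the vectors span the rest over $\K$.
An element of $G$ that agrees with $Q$ on these agrees with it on the whole tuple.
\end{proof}

Necessity is proved in Appendices~\ref{app.irr} and~\ref{app.odd}.

\paragraph{Connected groups:}
For connected groups, irreducibility can be dropped.

\begin{theorem}\label{thm.conn}
A closed connected group $G\subset\Or(d)$ is pairwise if and only if, apart from a trivial summand, $V=\bigoplus V_i$ and $G=\prod G_i$, where each $G_i\subset\Or(V_i)$ is one of the following:
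\begin{enumerate}
\item[(i)] $\Un(m)$ or $\Sp(m)$, acting on copies of its standard representation;
\item[(ii)] $\Un(1)$, in any representation;
\item[(iii)] $\SU(2)$, acting on a sum of copies of the representations of spin $1/2$ and $3/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For necessity, use Proposition~\ref{prop.id} and apply Theorem~\ref{thm.irr} to each irreducible summand.
This excludes $\SO(\nu)$ for $\nu\ge3$.
It also excludes all nontrivial representations of $\SU(2)$ except spin $1/2$, which is $\HH$, and spin $3/2$, which is $\HH^2$.

For sufficiency, a product of pairwise groups is pairwise.
We may also replace each vector by its components in the irreducible summands.
Case (i) then follows from the sufficiency part of Theorem~\ref{thm.irr}.
Case (ii) says that finitely many pairwise intersecting cosets of finite subgroups of $\Un(1)$ have a common point, which is the Chinese remainder theorem.
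In case (iii), a nonzero vector of spin $1/2$ has trivial stabilizer, so the one element that matches it matches all the other vectors too.
If there is no such vector, Theorem~\ref{thm.irr} applies with $m=2$.
\end{proof}

\paragraph{Translations:}
For position vectors the symmetry group is $V\rtimes G$, and the scalars of a pair are the $G$-invariants of the displacement $x_i-x_j$.
In this setting no hypothesis on $G$ is needed.
The proof is in Appendix~\ref{app.eucl}.

\begin{theorem}\label{thm.eucl}
For a closed group $G\subset\Or(d)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Two tuples $x,y$ differ by an element of $V\rtimes G$ whenever $x_i-x_j$ and $y_i-y_j$ lie in the same $G$-orbit for all $i,j$.
\item[(ii)] There is an orthogonal decomposition $V=\bigoplus V_i$ with $G=\prod G_i$, where each $G_i$ is $\Or(V_i)$, $\{\pm1\}$ or trivial.
\end{enumerate}
\end{theorem}

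\section{Examples}\label{sec.examples}

\paragraph{Tensor inputs:}
Let each input lie in some representation of $\Or(3)$.
Pairs suffice exactly when this representation is a sum of scalars and vectors, or a sum of scalars and pseudoscalars.
Theorem~\ref{thm.irr} excludes pseudovectors and all irreducible tensors of higher order.
Vectors cannot be mixed with a pseudoscalar $s\neq0$, because $(e_1,e_2,e_3,s)$ and $(e_1,e_2,e_3,-s)$ are pairwise congruent but not congruent.

\paragraph{Point groups:}
A closed group $G\subset\Or(3)$ is pairwise if and only if, whenever it contains nontrivial rotations $g_1,g_2$ about different axes $v_1,v_2$, it contains the reflection $R$ in the plane that these span.

To see necessity, write $g_i=RR_i$ with $R_i$ a reflection, and let $v_3$ span the intersection of the mirrors of $R_1$ and $R_2$.
Then $R$ agrees with $1$, $g_1$ and $g_2$ on the three pairs from the basis $v_1,v_2,v_3$, so $R\in G$.

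Conversely, pairwise congruent tuples differ by some $Q\in\Or(3)$, and we need only consider tuples that contain a basis $v_1,v_2,v_3$.
After composing with an element of $G$, we may assume that $Q$ fixes $v_1$ and $v_2$.
If $Q\neq1$, it is the reflection in their plane.
For $i=1,2$, an element of $G$ that agrees with $Q$ on $v_i,v_3$ is then either $Q$ or a nontrivial rotation about $v_i$.
Hence $Q\in G$.

By inspection, the groups that pass this test are $\Or(3)$, the prismatic groups $D_{kh}$ with $2\le k\le\infty$, and the groups with at most one rotation axis.
They include 21 of the 32 crystallographic point groups, and none of the cubic ones.

\paragraph{Discrete groups in higher dimension:}
Lemma~\ref{lem.central} shows that a nonabelian finite simple group, or a symmetric group on four or more letters, is not pairwise in any faithful representation.

\section{How many inputs per scalar are needed?}\label{sec.howmany}

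When pairs fail, one might try triples or quadruples.
For simple groups of large rank this does not help.

\begin{theorem}\label{thm.gap}
Let $G\subset\Or(d)$ be closed and connected, with simple Lie algebra of rank $r$.
Either $G=\Sp(r)$ acts on a sum of standard and trivial representations, in which case it is pairwise, or
\[
b(G)\ \ge\ r/2-1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app.gap}.
The linear rate cannot be improved, since $\SU(r+1)$ acting on $\C^{r+1}$ has body order $r+1$.

\section{Limitations and caveats}\label{sec.lim}

We have not classified the irreducible pairwise groups that have abelian identity component and act in even dimension.
The conclusion of Theorem~\ref{thm.irr} is false for them.
Every group that acts freely on the unit sphere is pairwise, and there are finite irreducible groups of this kind with $m$ arbitrarily large \cite{wolf}.

There are infinite exceptions too.
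Let $m\ge4$ be a power of two.
Let $G\subset\Sp(m)$ be generated by the diagonal torus $T$ and a cyclic permutation matrix $x$ in which one entry $1$ is replaced by the quaternion $j$.
This group is irreducible.
Every element outside $T$ has a power in $Tx^m$, and the elements of $Tx^m$ square to $-1$.
So all stabilizers of nonzero vectors lie in $T$, and $G$ is pairwise because $T$ is.

For a group that is both reducible and disconnected, Theorem~\ref{thm.irr} gives only a necessary condition on each summand.
We do not treat noncompact groups such as the Lorentz group, or permutations of the inputs.
Our negative results concern worst-case approximation, and pairs may still be adequate on a particular data distribution.

\begin{thebibliography}{99}\small
\bibitem{bargmann} V.~Bargmann. Note on Wigner's theorem on symmetry operations. \emph{J. Math. Phys.} 5, 1964.
\bibitem{blumsmith} B.~Blum-Smith and S.~Villar. Machine learning and invariant theory. arXiv:2209.14991.
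\bibitem{btd} T.~Br\"ocker and T.~tom Dieck. \emph{Representations of Compact Lie Groups}. Springer, 1985.
\bibitem{cherlin} G.~Cherlin. On the relational complexity of a finite permutation group. \emph{J. Algebraic Combin.} 43, 2016.
\bibitem{cw} T.-Y.~Chien and S.~Waldron. A characterization of projective unitary equivalence of finite frames and applications. \emph{SIAM J. Discrete Math.} 30, 2016.
\bibitem{domokos} M.~Domokos. Typical separating invariants. \emph{Transform. Groups} 12, 2007.
\bibitem{ds} M.~Domokos and E.~Szab\'o. Helly dimension of algebraic groups. \emph{J. London Math. Soc.} 84, 2011.
\bibitem{dkw} J.~Draisma, G.~Kemper, and D.~Wehlau. Polarization of separating invariants. \emph{Canad. J. Math.} 60, 2008.
\bibitem{dym} N.~Dym and S.~J.~Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem{ggl} N.~Gill, P.~Guillot, and M.~W.~Liebeck. The binary actions of simple groups of Lie type of characteristic 2. arXiv:2402.08357.
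\bibitem{gls} N.~Gill, M.~W.~Liebeck, and P.~Spiga. Cherlin's conjecture on finite primitive binary permutation groups. arXiv:2106.05154.
\bibitem{glauberman} G.~Glauberman. Central elements in core-free groups. \emph{J. Algebra} 4, 1966.
\bibitem{gregory} W.~G.~Gregory, J.~Tonelli-Cueto, N.~F.~Marshall, A.~S.~Lee, and S.~Villar. Tensor learning with orthogonal, Lorentz, and symplectic symmetries. arXiv:2406.01552.
\bibitem{hordan} S.~Hordan, H.~Derksen, M.~Petrache, and N.~Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
\bibitem{lr} D.~Luna and R.~W.~Richardson. A generalization of the Chevalley restriction theorem. \emph{Duke Math. J.} 46, 1979.
\bibitem{schwarz} G.~W.~Schwarz. Lifting smooth homotopies of orbit spaces. \emph{Publ. Math. IH\'ES} 51, 1980.
\bibitem{villar} S.~Villar, D.~W.~Hogg, K.~Storey-Fisher, W.~Yao, and B.~Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. \emph{NeurIPS}, 2021. arXiv:2106.06610.
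\bibitem{weyl} H.~Weyl. \emph{The Classical Groups}. Princeton University Press, 1946.
\bibitem{wiscons} J.~Wiscons. A reduction theorem for primitive binary permutation groups. \emph{Bull. London Math. Soc.} 48, 2016.
\bibitem{wolf} J.~A.~Wolf. \emph{Spaces of Constant Curvature}. McGraw-Hill, 1967.
\end{thebibliography}

\appendix

\section{The identity component}\label{app.id}

\paragraph{Proof of Proposition~\ref{prop.id}:}
Let $W$ be a nontrivial irreducible $G^0$-summand of $V$.
Let $\mathcal O$ be the Weyl orbit of the highest weight of an irreducible summand of $W\otimes\C$.
The weights of $W$ lie in the span of $\mathcal O$, and the weight lines are independent, so $\mathcal O$ meets every weight line of $W$.
The weight lines of $W$ thus form a single Weyl orbit.

Two summands therefore have the same set of weight lines or disjoint sets.
They have the same set exactly when they have the same kernel in $\mathfrak g$, because an ideal of $\mathfrak g$ is determined by its intersection with $\operatorname{Lie}T$.
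Define the blocks $V_i$ by grouping summands with the same kernel.
Then $G$ permutes the blocks.

Let $G_i$ be the image of $G^0$ in $\Or(V_i)$, extended by the identity on $V_i^\perp$.
By Lemma~\ref{lem.tools}(d), $G^0$ contains a maximal torus of $G_i$.
The $G^0$-conjugates of this torus cover $G_i$, so $G^0=\prod G_i$.

Now suppose that $W\subset V_i$ and that $G_i$ has rank $\rho\ge2$.
The points of $\mathcal O$ have equal length, so $\mathcal O$ is $\{e_1,\dots,e_\rho\}$ or $\{\pm e_1,\dots,\pm e_\rho\}$, with independent vectors $e_a$.
Each edge of the convex hull of $\mathcal O$ is parallel to a root, and the weights on the edge form an unbroken root string.
No interior point of an edge lies on a weight line.
Hence every edge vector is a root: all $e_a-e_b$ in the first case, and all $\pm e_a\pm e_b$ in the second ($a\ne b$).

Every reflection in the Weyl group preserves $\mathcal O$.
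So there are no other roots in the first case, and any other roots in the second case are multiples of the $e_a$.
In the first case $W$ is the standard representation of $\Un(\rho)$.
In the second, the root system is $D_\rho$, $B_\rho$ or $C_\rho$, and $W$ is the standard representation of $\SO(2\rho)$, $\SO(2\rho+1)$ or $\Sp(\rho)$.

Any other summand of $V_i$ has orbit $c\,\mathcal O$ for some real $c$.
Its edge vectors are roots too, so $c=\pm1$ and it is isomorphic to $W$.\qed

\section{Irreducible groups with nonabelian identity component}\label{app.irr}

Here we prove necessity in Theorem~\ref{thm.irr} when $G^0$ is nonabelian.
Call a group element \emph{primary} if its order is a power of a prime.
In a compact Lie group the elements of finite order are dense, and each is a product of commuting primary elements.
So the primary elements generate a dense subgroup.

Let $G$ be irreducible and pairwise.
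In Proposition~\ref{prop.id} we have $V_0=0$, and $G$ permutes the blocks transitively.
By Clifford's theorem, the irreducible $G^0$-summands have types that are conjugate under $G$.
There are two cases.
\begin{itemize}
\item \emph{Large factors:} each $G_i$ is $\SO(\nu)$ or $\Un(\nu)$ with $\nu\ge3$, or $\Sp(\nu)$ with $\nu\ge2$, acting on copies of its standard representation.
\item \emph{Small factors:} each $L_i=[G_i,G_i]$ has Lie algebra $\mathfrak{su}(2)$, and $V_i\otimes\C$ is a sum of copies of $\operatorname{Sym}^\ell\C^2$. Here $\ell$ is independent of $i$, and $\ell=1$ or $\ell\ge3$.
\end{itemize}

\paragraph{Large factors:}
Among the nonzero $Z_i\in[\mathfrak g_i,\mathfrak g_i]$ with $Z_i^3=-Z_i$, consider those of least rank.
They form one $G_i$-conjugacy class.
For the three families it is represented by the generator of a plane rotation, by $\operatorname{diag}(i,-i,0,\dots,0)$, and by $\operatorname{diag}(i,0,\dots,0)$.
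Choose one for each block and put $Z=\sum Z_i$.
The $G^0$-class of $Z$ is stable under $G$, so $G=G^0\,C_G(Z)$, where $C_G(Z)$ is the centralizer.

Let $\mathcal C$ be the algebra of linear maps that commute with $G^0$.
It is normalized by $G$, and it is a product of simple algebras, one for each block.
Both $ZV$ and $\ker Z$ are $\mathcal C$-invariant and meet every block, so $\mathcal C$ acts faithfully on each of them.

Let $x\in C_G(Z)$ be primary, and let $X$ be an eigenspace of $x$ in $ZV$.
The element $y_X$ of Lemma~\ref{lem.tools}(c) is the identity on $\ker Z$.
For $c\in\mathcal C$, the element $y_Xcy_X^{-1}-c$ of $\mathcal C$ therefore vanishes on $\ker Z$, and so it is zero.
Hence $X=(y_X-1)V$ is $\mathcal C$-invariant.
On $X$ the element $x$ acts as some $e^{\theta Z}$, which commutes with $\mathcal C$.
Thus $xcx^{-1}-c$ vanishes on every such $X$, hence on $ZV$, and it too is zero.

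It follows that all of $G$ commutes with $\mathcal C$, so $\mathcal C=\K$.
This is a division algebra, so $V$ is irreducible under $G^0$ and $m=\nu$.
Since $G^0\subset G\subset\Un(m,\K)$, either $G=\Un(m,\K)$ or $G=\SO(m)$.
The latter is not pairwise, because for $m\geq3$ a basis and its mirror image are pairwise congruent.

\paragraph{Small factors:}
Choose coverings $\SU(2)\to L_i$ and let $\SU(2)$ act diagonally on $V$.
Let $H\subset G$ be the centralizer of this action, and put $L=\prod L_i$.
Every automorphism of $\mathfrak{su}(2)$ is inner, so $G=LH$.
We must show that $m\le2$.

Call $(q_1,q_2,q_3)\in\SU(2)^3$ a \emph{triangle} if $q_1q_2q_3=1$ and no two of the $q_s$ commute.
The \emph{angle} of $q\in\SU(2)$ is the $\theta\in[0,\pi]$ such that $q$ has eigenvalues $e^{\pm i\theta}$ on $\C^2$.
For $0<\theta<\pi$,
\begin{equation}\label{eq.tri}
\text{a triangle with angles }\theta,\theta,\psi\text{ exists whenever }0<\psi<\min(2\theta,\,2\pi-2\theta).
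\end{equation}
Indeed, if $q_1,q_2$ have angle $\theta$ and their axes make an angle $\gamma\in(0,\pi)$, then $\cos\psi=\cos^2\theta-\sin^2\theta\cos\gamma$.

\begin{lemma}\label{lem.axes}
Suppose $h_1h_2h_3=1$ in $H$, and $h_3$ preserves $V_1$.
For each $s$, let $\lambda_s$ be an eigenvalue of $h_s$ on $V\otimes\C$ whose eigenspace is not orthogonal to $V_1$.
Then there is no triangle in which each $q_s^\ell$ has the eigenvalue $\lambda_s$ on $\C^2$.
\end{lemma}

\begin{proof}
Suppose there is one, and let $P$ be the projection onto $V_1\otimes\C$.
The $\lambda_s$-eigenspace of $h_s$ contains a copy of $\operatorname{Sym}^\ell\C^2$ on which $P$ is injective.
In this copy, choose a vector $w_s$ of weight $\pm\ell$ for the circle through $q_s$ such that $q_sw_s=\bar\lambda_sw_s$.
Then $g_s=h_sq_s$ fixes $w_s$, and $g_1g_2g_3=1$.
Since $g_3$ preserves $V_1$, it also fixes $Pw_3$.

Write $g_3=ab$ as in Lemma~\ref{lem.tools}(a).
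The element $a$ fixes $Pw_3$, so it preserves the block $V_1$ and acts on $\operatorname{Lie}L_1\cong\R^3$ by a rotation.
It also fixes $w_2$, and hence $Pw_2$.
So this rotation preserves the linear functionals $Y\mapsto\langle YPw_s,Pw_s\rangle$ for $s=2,3$, where the inner product is Hermitian.
Since $Pw_s$ is a weight vector of nonzero weight, its functional is a nonzero multiple of the coordinate along the axis of $q_s$.
The two axes are different, so the rotation is trivial.

The same argument applies to $b$.
But $g_3$ acts on $\operatorname{Lie}L_1$ as $\operatorname{Ad}q_3\ne1$, a contradiction.
\end{proof}

\paragraph{The case $\ell\ge3$:}
If $\ell\ge4$, take $h_s=1$ and a triangle with all angles $2\pi/\ell$.
This contradicts Lemma~\ref{lem.axes}.

Let $\ell=3$, and suppose that $h\in H$ has an eigenvalue $e^{i\phi}$ with $0<\phi<\pi$.
Number the blocks so that its eigenspace is not orthogonal to $V_1$.
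By \eqref{eq.tri} there is a triangle with $\theta=(2\pi-\phi)/3$ and $\psi=2\pi/3$.
This contradicts Lemma~\ref{lem.axes} for the triple $(h,h^{-1},1)$.

So every element of $H$ squares to $1$, and $H$ is abelian.
It contains each $r_{V_i}$, which is central in $L_i$, so it preserves every block and $k=1$.
Then $H$ is central in $G$, and irreducibility gives $H=\{\pm1\}$.
Thus $G=\SU(2)$ and $V=\HH^2$.

\paragraph{The case $\ell=1$ and $k\ge2$:}
Now $\operatorname{diag}(i,-i)\in\mathfrak{su}(2)$ acts as a complex structure $Z=\sum Z_i$ on $V$, where $Z_i\in\operatorname{Lie}L_i$.
Fix an element $j\in\SU(2)$ that anticommutes with it.

Let $x\in H$ have order a power of $p$, and let $\Omega$ be a nontrivial cycle of $x$ on the blocks.
Apply Lemma~\ref{lem.tools}(c) to $\sum_{i\in\Omega}Z_i$ and an eigenspace $X$ of $x$.
Every nonzero vector of $X$ has a nonzero component in every block of $\Omega$.
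Since $X=(y_X-1)V$, the element $y_X$ cannot preserve all the blocks.
It has order $p$, so it permutes some $p$ blocks cyclically.

As a complex-linear map, $y_X$ then has every $p$th root of unity as an eigenvalue.
It has only two eigenvalues, so $p=2$.
If $y_X$ exchanges $V_a$ and $V_b$, then $v-y_Xv\in X$ for $v\in V_a$.
So $\Omega=\{a,b\}$, and $y_X$ induces the transposition of these two blocks.

The transitive group that $G$ induces on the blocks is therefore generated by transpositions, and it is the full symmetric group.
It contains no $3$-cycle, because one would lift to an element of $H$ whose order is a power of $3$.
Hence $k=2$, and some involution $\sigma\in G$ exchanges $V_1$ and $V_2$.

We claim that an element $g\ne1$ of $G$ that is trivial on $V_2$ fixes no nonzero $u\in V_1$.
Otherwise, apply Lemma~\ref{lem.tools}(a) with
\[
g_1=\sigma g\sigma g^{-1},\qquad g_2=g\sigma g^{-1},\qquad g_3=\sigma .
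\]
We have $u\in F_1$.
For $v\in V_1$ we have $gv+\sigma v\in F_2$ and $v+\sigma v\in F_3$, so $gv-v\in F_2+F_3$.
Thus $a$ and $b$ each fix a nonzero vector of $V_1$, and both preserve $V_1$.
This contradicts $\sigma=ab$ and proves the claim.

Let $x\in H$ be primary and preserve $V_1$.
Apply Lemma~\ref{lem.tools}(c) with $Z_1$.
By the claim, $X=V_1$, so $x$ acts on $V_1$ as some $e^{\theta Z}$.
Since $x$ commutes with $j$, it acts as $\pm1$.
So the stabilizer of $V_1$ in $G$ acts on it as $L_1$.
This action is irreducible because $G$ is, so $V_1=\HH$.
The same holds for $V_2$.
Therefore $G=(\Sp(1)\times\Sp(1))\langle\sigma\rangle\subset\Sp(2)$.

\paragraph{The case $\ell=1$ and $k=1$:}
Keep $Z$ and $j$ as above.
Call a primary element $x\in H$ a \emph{turn} if $x^2\ne1$.
We establish three facts.

\emph{(1) A finite abelian $p$-group $B\subset H$ that contains a turn lies in a circle $\{e^{\theta J}\}$, where $J$ is an orthogonal complex structure.}
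Let $X$ be a joint eigenspace of $B$ with a nonreal character.
Then $jX$ is the eigenspace of the conjugate character, and $X\oplus jX$ is $L$-invariant.
Suppose that its orthogonal complement is nonzero.
The group $L$ acts faithfully there, while $y_X$ acts trivially there and normalizes $L$.
So $y_X$ commutes with $L$, which gives $jX=X$, a contradiction.
Hence $V=X\oplus jX$, and we take $J=Z$ on $X$ and $J=-Z$ on $jX$.

\emph{(2) Any two turns $x=e^{\theta J}$ and $x'=e^{\theta'J'}$ commute.}
The symmetric operator $JJ'+J'J$ commutes with $J$ and $J'$.
On its eigenspace with eigenvalue $-2c$, the skew operator $J'-cJ$ anticommutes with $J$ and has square $c^2-1$.
If $J$ and $J'$ do not commute, this operator is nonzero on some eigenspace, and there $J$ and $J'$ generate a copy of $\HH$.
On that eigenspace, $x,x',(xx')^{-1}$ act as unit quaternions that form a triangle.
This contradicts Lemma~\ref{lem.axes}.

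\emph{(3) No involution $t\neq-1$ in $H$ commutes with a turn $x$.}
Let the order of $x$ be a power of $p$.
For $p=2$, apply (1) to $\langle x,t\rangle$.
For odd $p$, the group $\langle x,-1\rangle$ contains $z=e^{\theta J}$ with $\theta=(p-1)\pi/(2p)\in[\pi/3,\pi/2)$.
If $t$ commutes with $x$, then $z,\ zt,\ z^{-2}t$ have product $1$.
They have the eigenvalues $e^{i\theta},\ e^{i\theta},\ e^{i(\pi-2\theta)}$ respectively.
By \eqref{eq.tri}, this contradicts Lemma~\ref{lem.axes}.

Let $\mathcal B$ be the real algebra spanned by $H$.
If $H$ is abelian, it is central in $G$, so $\mathcal B\subset\K$ and $\mathcal B$ is $\R$ or $\C$.

Suppose that $H$ is nonabelian.
Let $A$ be the closed group generated by $-1$ and the turns, which is abelian by (2).
There is a turn, since otherwise $H$ would have exponent two.
There is an involution $t\ne-1$, since otherwise $H=A$.

Take any such $t$ and any turn $x=e^{\theta J}$.
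By (2), the element $x\cdot txt$ is primary and commutes with both $t$ and $x$.
By (3) it is $\pm1$.
If $txt=-x^{-1}$, taking traces gives $\cos\theta=0$, so that $txt=x$, contrary to (3).
Hence every such $t$ inverts $A$.

It follows that every element of $H$ centralizes or inverts $A$.
For $a\in A$, the symmetric operator $a+a^{-1}$ then commutes with $G$, so it is a real scalar.
Thus $A$ spans a copy of $\C$.
By (3), every primary element of $H$ that centralizes $A$ lies in $A$, so $H=A\cup At$.
Therefore $\mathcal B=\C\oplus\C t\cong M_2(\R)$.

In all cases $G$ spans $\HH\otimes\mathcal B$, which is $\HH$, $M_2(\C)$ or $M_2(\HH)$.
By the double commutant theorem this algebra is isomorphic to $M_m(\K)$, so $m\le2$.\qed

\section{Finite groups and odd dimension}\label{app.odd}

We use Glauberman's $Z^*$-theorem \cite{glauberman}: \emph{if a finite group has no nontrivial normal subgroup of odd order, then an involution that commutes with none of its other conjugates is central.}

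\begin{lemma}\label{lem.central}
A nontrivial finite pairwise group with no nontrivial normal subgroup of odd order has a central involution.
\end{lemma}

\begin{proof}
The group has even order.
Choose an involution $r_W$ with $\dim W$ maximal, and let $r_{W'}$ be a conjugate that commutes with it.
If $X=W'\cap W^\perp$ is nonzero, Lemma~\ref{lem.tools}(b) shows that $r_Wr_X=r_{W\oplus X}$ lies in $G$, contrary to maximality.
So $W'\subset W$, and hence $W'=W$.
Apply the $Z^*$-theorem.
\end{proof}

Now let $G$ be finite and pairwise with $-1\in G$, and let $\mathcal L=\{X:r_X\in G\}$.
This finite set is closed under orthogonal complements.
It is closed under sums, by gluing $-1$ on $X$, $-1$ on $Y$, and $1$ on $(X+Y)^\perp$.
It is therefore closed under intersections, and under the orthogonal projections $P_XY=(Y+X^\perp)\cap X$.

Call the minimal nonzero members of $\mathcal L$ \emph{atoms}.
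Non-orthogonal atoms $A,B$ have equal dimension, because $P_AB=A$ and $P_BA=B$.

\begin{lemma}\label{lem.atoms}
If $A\ne B$ are non-orthogonal atoms, then every atom is contained in $X=A\oplus B$ or is orthogonal to $X$.
\end{lemma}

\begin{proof}
Suppose that an atom $C$ is neither, and say that it is not orthogonal to $A$.
Then $C\cap X=0$, so the operator $R=P_XP_{C^\perp}$ is positive definite on $X$.
It permutes the finitely many members of $\mathcal L$ inside $X$, so some power $R^s$ preserves each of them.
Since $R$ is positive definite, it is a polynomial in $R^s$.
Hence $R$ preserves $A$ and $B$.

The symmetric operator $1-R=P_XP_C$ on $X$ has range $C'=P_XC\in\mathcal L$, and $\dim C'\le\dim C=\dim A$.
Now $0\ne(1-R)A\subset A\cap C'$, so $A=C'$.
Then $B$ is not orthogonal to $C'$, and the same argument gives $B=C'$.
This contradicts $A\ne B$.
\end{proof}

\paragraph{Proof of necessity in Theorem~\ref{thm.irr} for odd $d$:}
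In odd dimension, a torus or a group of odd order has a nonzero fixed vector, because its nontrivial real irreducible representations have even dimension.
If such a group is normal in an irreducible group, it is therefore trivial.
By Appendix~\ref{app.irr}, it remains to rule out finite $G$ with $d\ge3$.
Lemma~\ref{lem.central} and irreducibility give $-1\in G$.

Suppose that two distinct atoms $A,B$ are not orthogonal.
By Lemma~\ref{lem.atoms}, the translates of $A\oplus B$ are equal or orthogonal.
They span $V$ and have even dimension, which is impossible.
So the atoms $A_1,\dots,A_k$ are mutually orthogonal.
They span $V$, are permuted transitively, and have odd dimension.
Every involution of $G$ is a product of some of the $r_{A_i}$.
The stabilizer $S$ of $A_1$ acts irreducibly on $A_1$; let $\bar S$ be its image in $\Or(A_1)$.

A normal subgroup of $\bar S$ whose only involution is $-1$ equals $\{\pm1\}$, since its determinant-one subgroup is normal in $\bar S$ and has odd order.
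Apply this to the subgroup of $G$ that acts trivially on $A_1^\perp$.
That subgroup is then $\{1,r\}$, where $r=r_{A_1}$.

For $h\in S$, apply Lemma~\ref{lem.tools}(a) to the triple $(h,\,h^{-1}r,\,r)$.
Both $a$ and $b$ lie in $\{1,r\}$, so one of them is $r$.
Hence $h$ or $h^{-1}r$ fixes no nonzero vector of $A_1$.
That is, $h$ does not have both eigenvalues $1$ and $-1$ on $A_1$.
So $-1$ is the only involution of $\bar S$, which gives $\bar S=\{\pm1\}$ and $\dim A_1=1$.

Thus $G$ consists of signed permutation matrices in a basis $e_1,\dots,e_d$, and it contains all sign changes.
Its permutation matrices form a transitive group.
This group has odd order, because all involutions of $G$ are diagonal.
Put $v=\sum e_i$.
The triples
\[
(v,\ v-2e_1,\ v-2e_2)\qquad\text{and}\qquad(v,\ v-2e_2,\ v-2e_1)
\]
are pairwise congruent, by two permutations and one sign change.
An element that matches them is a permutation exchanging $e_1$ and $e_2$, and so it has even order.
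This is a contradiction.\qed

\section{Translations}\label{app.eucl}

Let $K$ be a principal stabilizer of $G$, let $N$ be its normalizer, and let $\Sigma$ be its fixed space.
Every $G$-orbit meets $\Sigma$.
We use the Luna--Richardson theorem (\cite{lr}; see \cite{schwarz} for compact groups): \emph{restriction is an isomorphism from the $G$-invariant polynomials on $V$ to the $N$-invariant polynomials on $\Sigma$.}

\paragraph{Proof of Theorem~\ref{thm.eucl}:}
Property (i) passes to products.
It holds for the trivial group, and for $\Or(V)$ because distances determine a point cloud.
For $\{\pm1\}$, translate so that $x_1=y_1=0$.
If $y_i=x_i\ne0$ and $y_j=-x_j\ne0$, then $y_i-y_j\ne\pm(x_i-x_j)$.
So a single sign works for all the points.
Hence (ii) implies (i).

Assume (i).
Adding the origin to each tuple shows that $G$ is pairwise.
For $u\in V$ and $h\in G$, the triples $(0,u,u+hu)$ and $(0,hu,u+hu)$ satisfy the hypothesis in (i).
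So some $g\in G$ exchanges $u$ and $hu$.

Take $u$ with stabilizer $K$, and take $h\in N$.
Then $g\in hK$ and $hu\in\Sigma$, so $u=ghu=h^2u$.
Thus $h^2\in K$ for all $h\in N$.
Hence $N$ acts on $\Sigma$ by sign changes in some orthonormal basis $f_1,\dots,f_s$.

The square of the $i$th coordinate on $\Sigma$ extends to a $G$-invariant quadratic form $Q_i$ on $V$.
Since every orbit meets $\Sigma$, we have $Q_i\ge0$ and $\sum_i Q_i(v)=|v|^2$.
The sets $V_i=\{v:Q_i(v)=|v|^2\}$ are therefore mutually orthogonal invariant subspaces, with $f_i\in V_i$.
Their sum is invariant and contains $\Sigma$, so it is $V$.

Each vector $\sum v_i$, with $v_i\in V_i$, is congruent to one of the vectors $\sum\pm|v_i|f_i$.
So each product of spheres about the origins of the $V_i$ is a finite union of closed $G^0$-orbits, and $G^0$ is transitive on each of its connected components.

Let $\dim V_i\ge2$, and extend $g\in\Or(V_i)$ by the identity.
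Then $gv$ lies in the $G$-orbit of $v$ for every $v$.
Applying (i) to the origin and a basis gives $g\in G$.
So $G$ is the product of these groups $\Or(V_i)$ and a group of diagonal sign matrices on the remaining lines.
By Lemma~\ref{lem.tools}(b), the latter is the product of the groups $\{\pm1\}$ on its joint eigenspaces with nontrivial character.\qed

\section{The body order of simple groups}\label{app.gap}

A vector of $V\otimes\C$ can be entered in a tuple through its real and imaginary parts.
Any $b$ of the resulting real vectors come from at most $b$ complex ones.
So we may prove lower bounds using tuples in an irreducible summand of $V\otimes\C$.
Let $\lambda\ne0$ be its highest weight, with $G$ connected.

\begin{lemma}\label{lem.circuit}
If the Weyl orbit of $\lambda$ contains a minimal linearly dependent set $\mu_1,\dots,\mu_s$, then $b(G)\ge s$.
\end{lemma}

\begin{proof}
Let $w_i$ be corresponding weight vectors, and let $\sum c_i\mu_i=0$ with nonzero integers $c_i$.
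Choose phases $z_i$ with $\prod z_i^{c_i}\ne1$.
Any $s-1$ of the weights are independent, so any $s-1$ of the equations $gw_i=z_iw_i$ can be solved in the maximal torus $T$.

The stabilizer of the line $\C w_i$ is the stabilizer of $\mu_i$ in the coadjoint action.
The common stabilizer of all the lines is thus the centralizer of a subtorus of $T$, and it is connected.
It acts on the lines by characters $\chi_i$.
The character $\prod\chi_i^{c_i}$ is trivial on $T$, and hence trivial.
So the $s$ equations have no common solution in $G$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm.gap}:}
The bound is trivial for $r=1$.
For $2\le r\le8$, Theorem~\ref{thm.conn} gives $b(G)\ge3$ outside the stated exception, which suffices.

Let $r\ge9$, so that $G$ is of classical type.
Write weights in the usual $D$ coordinates.
In type $A$, $D=r+1$ and weights are taken modulo $(1,\dots,1)$; otherwise $D=r$.
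In type $C$ we may assume that the summand is not the standard representation.

\emph{Many unequal coordinates.}
Suppose that some $\mu$ in the Weyl orbit of $\lambda$ has $t\ge r/2-2$ disjoint pairs of unequal coordinates; note that $t\ge3$.
Transposing the $i$th pair gives a weight $\mu+\delta_i$, where the $\delta_i$ are nonzero and mutually orthogonal.
If $\mu$ is not in their span, then
\[
\mu,\quad \mu+\delta_1,\ \dots,\ \mu+\delta_t,\quad \mu+\textstyle\sum_i\delta_i
\]
is a minimal dependent set.
Otherwise $\mu=-\frac12\sum\delta_i$.
The first $t+1$ of these weights then form a minimal dependent set, with relation $\sum(\mu+\delta_i)=(t-2)\mu$.
In both cases Lemma~\ref{lem.circuit} gives $b(G)\ge t+1\ge r/2-1$.

If the most frequent coordinate value occurs $z$ times, there are $\min(\lfloor D/2\rfloor,D-z)$ disjoint unequal pairs.
So we may now assume that $z>D/2+2$ for every weight in the orbit.
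In type $A$, normalize the frequent value to $0$.
In the other types it must be $0$, since otherwise changing signs two at a time would produce a weight with $z\le D/2+2$.

\emph{At least two nonzero coordinates.}
Let $\beta$ and $\gamma$ be two of them, and keep any others in place.
This leaves $z+2$ free positions.
Arrange $z$ or $z+1$ of these, whichever number is even, in a cycle.
For each edge of the cycle, form the weight with $\beta$ at its even endpoint and $\gamma$ at its odd endpoint.

The alternating sum of these weights is zero.
In any linear relation among them, the coefficients of the two edges at each vertex must cancel; in type $A$ we use here that one free position is zero in all the weights.
So the set is minimal dependent, and $b(G)\ge z>r/2$.

\emph{One nonzero coordinate.}
Let $\beta$ be that coordinate.
In type $A$, the weights $\beta e_1,\dots,\beta e_{r+1}$ form a minimal dependent set.
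In the other types we may take $\beta$ to be a positive integer.
If $\beta=1$, the summand is the standard representation of $\SO(\nu)$ with $\nu\ge2r$.
A basis and its mirror image then show that $b(G)\ge\nu$.

For $\beta\ge2$ we use Bargmann's cyclic products \cite{bargmann,cw}.
The summand lies in the $\beta$th symmetric power of the standard representation.
It contains $u^\beta$ for every $u$ in a maximal isotropic subspace $\C^r$, on which a subgroup $\Un(r)$ acts.

Choose $u_1,\dots,u_r\in\C^r$ whose Hermitian Gram matrix is the identity plus $\frac14$ times the adjacency matrix of an $r$-cycle.
Choose $u_1',\dots,u_r'$ in the same way, except that the entry of one edge is multiplied by $e^{2\pi i/\beta}$ and its transpose by the conjugate.
Deleting any index leaves a path.
Along a path, the $u_i'$ can be multiplied by $\beta$th roots of unity so that the two Gram matrices agree.
So all corresponding proper subtuples of $(u_i^\beta)$ and $(u_i'^{\,\beta})$ are congruent.

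A congruence of the full tuples would send each $u_i$ to $u_i'$ times a phase.
It would then preserve the product $\langle u_1,u_2\rangle\langle u_2,u_3\rangle\cdots\langle u_r,u_1\rangle$, which differs for the two tuples.
Hence $b(G)\ge r$.\qed

\end{document}
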